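# The Inverse Problem for MIMO Bode Plots

Claude

*Autonomous unpublished manuscript*

**Abstract.** The singular values and phases of a frequency response make up the Bode plot of a multi-input multi-output (MIMO) system. In this paper, we ask how much of the system this plot determines. We treat stable real rational $m\times m$ systems whose numerical range avoids $(-\infty,0]$ at every frequency, including infinity. For $m=2$, the plot determines the characteristic loci, and hence feedback stability under every stable scalar controller. We also give necessary and sufficient conditions for four curves to be a $2\times2$ Bode plot, and count the systems of least order that share a generic one. For every $m\ge2$, the systems sharing the order and plot of a generic system depend, apart from orthogonal changes of coordinates, on exactly $\lfloor (m-1)^2/2\rfloor$ real parameters, whatever the order. Fixing the feedthrough matrix leaves finitely many of them. For $m\geq3$, the plot of a generic system does not determine which scalar controllers give a stable loop.

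## I. Introduction

For a single-input single-output system, the Bode plot and the Nyquist plot display the same function, and either one settles closed-loop stability. For minimum phase systems, Bode's gain-phase relation [4] also says which pairs of curves can occur.

Chen, Wang, Khong, and Qiu [1], [2] introduced a MIMO Bode plot by drawing the singular values of a frequency response alongside its phases, defined through the numerical range [3]. The plot has $2m$ real curves, whereas the frequency response has $2m^2$. Our question is the following: *what does this plot determine, and which plots can occur?*

Earlier work uses gains and phases to obtain bounds. The singular values log-majorize the moduli of the eigenvalues, and the phases majorize their arguments [3]. Combining the two kinds of information gives stability criteria that are checked frequency by frequency [8]–[10]. Multivariable gain-phase integrals were obtained in [5]–[7] for other notions of phase. We know of no published treatment of the inverse question for the plot of [1].

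In this paper, we work with stable real rational systems whose numerical range avoids $(-\infty,0]$ at all frequencies, including infinity. We first show that, for $m=2$, the Bode plot determines the generalized Nyquist plot. Analyticity is essential here, since the gains and phases of a single complex matrix do not determine its eigenvalues. A generic $2\times2$ plot of order $n$ is shared by between $2^n$ and $4^n$ orthogonal similarity classes of that order, and we find the exact number. We then obtain a complete gain-phase relation for $m=2$. One integral equality and one integral inequality characterize the uniform limits of Bode plots. Exact realization further requires rationality and a condition on the real axis. Finally, for every $m\ge2$, we show that among systems of the same order the plot of a generic system loses only $\lfloor (m-1)^2/2\rfloor$ parameters besides orthogonal similarity. For $m\ge3$, these parameters affect closed-loop stability.

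The closest mathematical precedents concern $m=2$. Murnaghan [11] classified constant $2\times2$ matrices under unitary similarity. Blekherman, Plaumann, Sinn, and Vinzant [12] factored positive semidefinite $k\times k$ polynomial matrices as $Q'Q$ with $Q$ of size $(k+1)\times k$, and Hanselka and Sinn [13] counted these factorizations. Theorems 2 and 4 are relatives of the case $k=2$, and our use of Witt's theorem follows [13]. Realness of the system makes the relevant quadratic form indefinite, which produces the additional condition in Theorem 4.

Sections II and III prepare facts on matrices and systems. Sections IV and V treat $m=2$, Section VI treats arbitrary $m$, and Section VII concludes. We write $'$ for transpose and $G^\sim(s)=G(-\bar s)^*$. *Order* means McMillan degree, the degree of the least common denominator of all minors. A *unit* is an invertible element of $\mathcal{RH}_\infty$.

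## II. Gains and Phases of a Complex Matrix

Let $\mathcal C_m$ be the open set of $C\in\mathbb C^{m\times m}$ whose numerical range $W(C)$ does not meet $(-\infty,0]$. Such a matrix can be written as $C=T^*\mathrm{diag}(e^{j\phi_i})T$ with $T$ nonsingular and
$$\pi>\phi_1\ge\dots\ge\phi_m>-\pi,\qquad \phi_1-\phi_m<\pi .$$
The phases $\phi_i$ are unique and, by their minimax expressions, continuous in $C$. The arguments of the points of $W(C)$ fill $[\phi_m,\phi_1]$. If $C$ is real, its phases lie in $(-\pi/2,\pi/2)$ and are symmetric about zero [1], [3].

Let $\sigma_1\ge\dots\ge\sigma_m$ be the singular values. Since $|\det T|^2=\prod\sigma_i$,
$$\det(\lambda I+C^*C)=\prod_i(\lambda+\sigma_i^2),\qquad \det(C+\mu C^*)=\prod_i\sigma_i(e^{j\phi_i}+\mu e^{-j\phi_i}).\tag{1}$$

Now take $m=2$ and any numbers satisfying
$$\sigma_1\ge\sigma_2>0,\qquad \pi>\phi_1\ge\phi_2>-\pi,\qquad\phi_1-\phi_2<\pi.\tag{2}$$
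Put $\psi=(\phi_1+\phi_2)/2$, and define $\rho>0$, $\kappa\in[0,\pi/2)$, and $E\ge0$ by
$$\sigma_1e^{j\phi_1}+\sigma_2e^{j\phi_2}=\rho e^{j(\psi+\kappa)},\qquad E=\tfrac14|\sigma_1e^{j\phi_1}-\sigma_2e^{j\phi_2}|^2.\tag{3}$$
Thus $\tan\kappa=\frac{\sigma_1-\sigma_2}{\sigma_1+\sigma_2}\tan\frac{\phi_1-\phi_2}{2}$ and $\rho^2/2+2E=\sigma_1^2+\sigma_2^2$.

If $t=\rho e^{j(\psi+\theta)}$, $\delta=\sigma_1\sigma_2e^{2j\psi}$, and $\Delta=t^2/4-\delta$, then
$$E^2-|\Delta|^2=\tfrac12\rho^2\sigma_1\sigma_2(\cos2\theta-\cos2\kappa).\tag{4}$$
Indeed, $|\Delta|^2=\rho^4/16+\sigma_1^2\sigma_2^2-\frac12\rho^2\sigma_1\sigma_2\cos2\theta$, and $|\Delta|=E$ when $\theta=\kappa$.

**Lemma 1.** *A $2\times2$ matrix $C$ belongs to $\mathcal C_2$ and has the singular values and phases in (2) if and only if*
$$\det C=\sigma_1\sigma_2e^{2j\psi},\qquad \operatorname{tr}C^*C=\sigma_1^2+\sigma_2^2,\qquad \operatorname{tr}C=\rho e^{j(\psi+\theta)}\ \text{ with }|\theta|\le\kappa .$$

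*Proof.* Since $\operatorname{adj}C=(\operatorname{tr}C)I-C$,
$$\det(C+\mu C^*)=\det C+\mu\left(|\operatorname{tr}C|^2-\operatorname{tr}C^*C\right)+\mu^2\det C^*.\tag{5}$$
For necessity, comparison with (1) gives the determinant and $|\operatorname{tr}C|=\rho$. As $\frac12\operatorname{tr}C\in W(C)$, we may take $|\theta|<\pi/2$. The traceless part $F$ of $C$ satisfies $|\Delta|=|\det F|\le\frac12\operatorname{tr}F^*F=E$. Hence (4) gives $|\theta|\le\kappa$.

Conversely, the first two conditions fix the singular values. Let $C_0=e^{-j\psi}C$. The matrix $C_0+C_0^*$ has trace $2\rho\cos\theta>0$ and, by (5), determinant $2\sigma_1\sigma_2(1+\cos(\phi_1-\phi_2))>0$. It is therefore positive definite. Since $\det C_0>0$, the phases of $C_0$ are $\pm\alpha$ with $0\le\alpha<\pi/2$. Comparing (1) and (5) gives $2\alpha=\phi_1-\phi_2$. ∎

## III. Bode Plots of MIMO LTI Systems

Define
$$\mathfrak S_m=\{G\in\mathcal{RH}_\infty^{m\times m}:G(j\omega)\in\mathcal C_m\text{ for all }\omega\in[0,\infty]\}.$$
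The *Bode plot* of $G\in\mathfrak S_m$ is the function $\omega\mapsto(\sigma(G(j\omega)),\phi(G(j\omega)))$. It is unchanged by an *orthogonal similarity* $G\mapsto OGO'$, with $O$ constant, real, and orthogonal. The *characteristic loci* are the eigenvalues of $G(j\omega)$ as functions of $\omega$.

A property holds for *generic* $G$ of order $n$ if it holds for every $G\in\mathfrak S_m$ having an $n$-state realization $(A,B,C,D)$ outside the zero set of some fixed nonzero polynomial.

The plot has an algebraic description in terms of
$$p_G(\lambda,s)=\det(\lambda I+G^\sim G),\qquad q_G(\mu,s)=\det(G+\mu G^\sim).$$

**Lemma 2.** *Two systems $G,H\in\mathfrak S_m$ have the same Bode plot if and only if $p_G=p_H$ and $q_G=q_H$.*

*Proof.* Necessity follows from (1). Conversely, (1) shows that the singular values and the multisets $\{e^{2j\phi_i}\}$ agree at every frequency. The set of frequencies where the phases agree is closed. It contains $0$, where all phases lie in $(-\pi/2,\pi/2)$. It is also open: near any of its points, both sets of phases lie in one interval of length less than $\pi$, on which $\phi\mapsto e^{2j\phi}$ is injective. ∎

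For a positive continuous function $a$ on $[0,\infty]$, let
$$\mathcal B[a](\omega)=\frac{2\omega}{\pi}\,\mathrm{p.v.}\!\int_0^\infty\frac{\ln a(\nu)-\ln a(\omega)}{\nu^2-\omega^2}\,d\nu$$
be Bode's integral. Almost everywhere, it is the phase of the outer function with modulus $a(|\omega|)$ that is positive on the positive real axis. The map $\ln a\mapsto\mathcal B[a]$ is a contraction in $\mathcal L_2(d\omega/(1+\omega^2))$.

**Lemma 3.** *If $G\in\mathfrak S_m$, then $\operatorname{tr}G$ and $\det G$ are units and are positive at $s=0$.*

*Proof.* On the extended imaginary axis, $\operatorname{tr}G/m$ lies in the numerical range and so avoids $(-\infty,0]$. Also, $\sum_i\phi_i$ is a continuous argument of $\det G$ there, and it vanishes at $s=0$. Both winding numbers are zero, and the argument principle applies. ∎

For scalar $h\in\mathcal{RH}_\infty$, the negative feedback system $G\#hI$ is stable exactly when $\det(I+hG)$ is a unit. This depends only on the characteristic loci of $G$. We will need a converse.

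**Lemma 4.** *Let $G,H\in\mathcal{RH}_\infty^{m\times m}$ and $0<\omega_0<\infty$. Suppose $H(j\omega_0)$ has a nonzero eigenvalue $\lambda_0$ that is not an eigenvalue of $G(j\omega_0)$. Then there is $h\in\mathcal{RH}_\infty$ such that $G\#hI$ is stable and $H\#hI$ is not.*

*Proof.* The finite set $Z=\{z:\det(I+zG(j\omega_0))=0\}$ contains neither $0$ nor $w=-1/\lambda_0$. Choose a real $c$ such that $\gamma(x)=wx(1+jc(1-x))$ avoids $Z$ on $[0,1]$. For small $\alpha>0$, the function
$$f(\xi)=\gamma\big((2/(1+\xi))^\alpha\big)$$
maps the extended closed right half plane to a compact set disjoint from $Z$. It satisfies $f(1)=w$ and $f(\infty)=0$. Put
$$h_\epsilon(s)=f((s-j\omega_0)/\epsilon)+\overline{f((\bar s-j\omega_0)/\epsilon)} .$$
As $\epsilon\downarrow0$, the two terms tend to zero uniformly outside any neighborhood of $j\omega_0$ and $-j\omega_0$, respectively. Hence, for small $\epsilon$, $\det(I+h_\epsilon G)$ has no zero in the extended closed right half plane.

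On the other hand, $\det(I+h_\epsilon H)$ at $s=j\omega_0+\epsilon\xi$ converges locally uniformly to $\det(I+f(\xi)H(j\omega_0))$. This limit vanishes at $\xi=1$, but not identically. By Hurwitz's theorem, $\det(I+h_\epsilon H)$ has a zero in the open right half plane for small $\epsilon$. Both conclusions survive a sufficiently close uniform approximation of $h_\epsilon$ by an element of $\mathcal{RH}_\infty$. ∎

## IV. Two-by-Two Systems

For $G\in\mathfrak S_2$, write
$$t=\operatorname{tr}G,\quad\delta=\det G,\quad F=G-\tfrac t2I,\quad\Delta=\tfrac14t^2-\delta,\quad E=\tfrac12\operatorname{tr}F^\sim F .$$
On the imaginary axis, $E$ agrees with (3). Since $F$ and $F^\sim$ are traceless,
$$F^2=\Delta I,\qquad (F^\sim)^2=\Delta^\sim I,\qquad FF^\sim+F^\sim F=2EI.\tag{6}$$

### A. From the Bode plot to the Nyquist plot

**Theorem 1 (Recovery of the characteristic loci).** *For $G\in\mathfrak S_2$, the eigenvalues of $G(j\omega)$ are the roots of*
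$$\lambda^2-\rho\,e^{j\mathcal B[\rho]}\lambda+\sigma_1\sigma_2e^{j(\phi_1+\phi_2)},\qquad\rho=|\sigma_1e^{j\phi_1}+\sigma_2e^{j\phi_2}|.\tag{7}$$
*Moreover, the following are equivalent for $G,H\in\mathfrak S_2$:*

*(a) they have the same Bode plot;*

*(b) $\operatorname{tr}G=\operatorname{tr}H$, $\det G=\det H$, and $\operatorname{tr}G^\sim G=\operatorname{tr}H^\sim H$;*

*(c) $H=UGU^\sim$ for a real rational $U$, not necessarily stable, with $U^\sim U=I$.*

*Proof.* Lemma 1 gives $|t|=\rho$, and Lemma 3 then gives $\angle t=\mathcal B[\rho]$. This proves (7) and (a)⇒(b). Unitary similarity preserves gains and phases, so (c)⇒(a).

Assume (b), and let $F_H$ be the traceless part of $H$. It suffices to find a real rational $T$ with $F_HT=TF$ and $T^\sim T=\nu I\ne0$. For then $\nu\geq0$ on the imaginary axis, so $\nu=ww^\sim$ with $w$ real rational, and $U=T/w$ satisfies (c).

Suppose first that $E^2\ne\Delta\Delta^\sim$. By (6), the commutator $[F,F^\sim]$ anticommutes with $F$ and $F^\sim$, and its square is $4(E^2-\Delta\Delta^\sim)I$. Under the form $\frac12\operatorname{tr}XY$, the matrices $I,F,F^\sim,[F,F^\sim]$ therefore have Gram determinant $-4(E^2-\Delta\Delta^\sim)^2$. They form a basis of $\mathbb R(s)^{2\times2}$ whose multiplication table is determined by (6). The same holds for $F_H$. Every automorphism of a full matrix algebra over a field is inner (Skolem–Noether), so some nonsingular $T$ satisfies
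$$F_HT=TF,\qquad F_H^\sim T=TF^\sim.\tag{8}$$
Applying $\sim$ shows that $T^\sim T$ commutes with $F$ and $F^\sim$. Hence it is scalar.

Now suppose $E^2=\Delta\Delta^\sim$. If $E=0$, then $F=F_H=0$. Otherwise $\Delta\ne0$, and $R=F^\sim-(E/\Delta)F$ has $\operatorname{tr}R^\sim R=0$ by (6). Thus $F^\sim=(E/\Delta)F$, and likewise for $F_H$. After an orthogonal similarity of $H$, if necessary, $T=F+F_H$ is nonzero. It satisfies $TF=F_HT$, and $T^\sim T=(E/\Delta)T^2$ is scalar and nonzero. ∎

Since $\det(I+hG)=1+ht+h^2\delta$, the plot gives an exact stability test for every scalar $h\in\mathcal{RH}_\infty$.

Theorem 1 remains true if membership in $\mathcal C_2$ is required only at finite frequencies, provided the traces are nonnegative at infinity. In that case $t+\epsilon$ is a unit for every $\epsilon>0$. By Hurwitz's theorem, $t$ has no zeros in the open right half plane, so it is still determined by its modulus. This extension allows strictly proper systems.

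### B. Counting the systems with a given plot

Conjugation by $\mathrm{diag}(s-z,s+z)$ exchanges a factor $s+z$ in the $(1,2)$ entry with a factor $s-z$ in the $(2,1)$ entry, and preserves the plot. The next theorem counts the possible reflections of this kind.

**Theorem 2 (Number of solutions).** *Let $G\in\mathfrak S_2$ have order $n$. Suppose that $\det G$ also has order $n$, with monic denominator $d$, and that the polynomial*
$$\Gamma=(dd^\sim)^2(E^2-\Delta\Delta^\sim)$$
*is nonzero and has simple zeros. Let $r$ be the number of its zeros with $\operatorname{Re}s>0$ and $\operatorname{Im}s\ge0$. Then the systems in $\mathfrak S_2$ of order at most $n$ with the Bode plot of $G$ all have order $n$ and form exactly $2^r$ orthogonal similarity classes. Each class contains a system with feedthrough matrix $G(\infty)$.*

*For generic $G$ of order $n$, the hypotheses hold and $n\le r\le2n$.*

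*Proof.* The polynomial $\Gamma$ is real and even. It is nonnegative on the imaginary axis, so none of its simple zeros lies there. It therefore has exactly $2^r$ monic real even divisors. We match these with the classes.

Let $N=dF$ and $K=[N,N^\sim]$. Both are polynomial, and $\det K=-4\Gamma$. At a zero $z$ of $\Gamma$, the matrix $K(z)$ has rank one, since $K(z)=0$ would give a double zero. As $K$ anticommutes with $N$ and $N^\sim$, the line $L_z=\ker K(z)$ is invariant under $N(z)$ and $N^\sim(z)$. It is the only such line, because $K(z)$ annihilates any common eigenvector.

*From a system to a divisor.* Let $H$ have the same plot and order at most $n$. Since $\det H=\delta$, the least common denominator of its minors is $d$. So $H$ has order $n$ and $dF_H$ is polynomial.

Scale $T$ in (8) to be a real polynomial matrix with coprime entries. It is then unique up to a constant. Write its Smith form as $T=V_1\mathrm{diag}(1,\tau)V_2$, with $\tau$ monic and $V_1,V_2$ unimodular. We have $T^\sim=(\nu/\det T)\operatorname{adj}T$, and both $T^\sim$ and $\operatorname{adj}T$ have coprime entries. Hence $\nu$ is a constant multiple of $\tau$, and $\tau$ is even.

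Since $TNT^{-1}$ and $TN^\sim T^{-1}$ are polynomial, $V_2NV_2^{-1}$ and $V_2N^\sim V_2^{-1}$ are lower triangular modulo $\tau$. Their commutator is strictly lower triangular modulo $\tau$, so $\tau$ divides $\Gamma$. At each zero $z$ of $\tau$, the kernel of $T(z)$ is a common invariant line and hence equals $L_z$. An orthogonal similarity of $H$ does not change $\tau$.

*Injectivity.* Suppose $T_1$ and $T_2$ give the same $\tau$. Their kernels agree at its zeros, so $T_1\operatorname{adj}T_2$ vanishes there. Thus $V=T_1T_2^{-1}$ is polynomial. Also, $V^\sim V$ is a positive constant times $I$. Being bounded on the imaginary axis, $V$ is constant, and so is a multiple of an orthogonal matrix.

*Surjectivity.* Let $z_1,\dots,z_k$ be the right half plane zeros of a given divisor $\tau$. Using Blaschke–Potapov factors [14], set $T_0=I$ and
$$T_i=\big[(s-z_i)\Pi_i+(s+\bar z_i)(I-\Pi_i)\big]T_{i-1},$$
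where $\Pi_i$ is the orthogonal projection onto $T_{i-1}(z_i)L_{z_i}$. Then $T=T_k$ is monic, $\det T=\tau$, $T^\sim T=(-1)^k\tau I$, and $\ker T(z_i)=L_{z_i}$.

By invariance of these lines, $TNT^{-1}$ and $TN^\sim T^{-1}$ have no poles at the $z_i$. The operation $\sim$ exchanges these two matrices, so they have no poles at the $-\bar z_i$ either. They are therefore polynomial, and $\ker T(z)=L_z$ at every zero of $\tau$.

The coefficientwise conjugate $\bar T$ has the same properties. The injectivity argument shows that $\bar TT^{-1}$ is constant, and it equals $I$ at infinity. Hence $T$ is real. Now
$$H=TGT^{-1}=\tfrac t2I+d^{-1}TNT^{-1}$$
is stable, has the plot of $G$, and satisfies $H(\infty)=G(\infty)$. Its order is $n$, since $dH$ is polynomial and $\det H=\delta$. Its divisor is $\tau$.

*Genericity.* The hypotheses, together with $\deg\Gamma=4n$, are expressed by the nonvanishing of polynomials in the realization. To see that these polynomials are nonzero, take
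$$G=\begin{bmatrix}1+\eta/d&b/d\\0&1\end{bmatrix},$$
with $b$ Hurwitz of degree $n$ and with simple zeros. Then $\Gamma=\frac14bb^\sim(bb^\sim+\eta^2)$, and all the conditions hold for small $\eta\neq0$. Finally, when $\deg\Gamma=4n$ there are $2n$ zeros in the right half plane, so $n\le r\le2n$. ∎

## V. Gain-Phase Relation

Call four continuous functions $\sigma_1,\sigma_2,\phi_1,\phi_2$ on $[0,\infty]$ a *candidate plot* if they satisfy (2) everywhere and $\psi(0)=\psi(\infty)=0$. Every Bode plot from $\mathfrak S_2$ is a candidate plot.

**Theorem 3 (Gain-phase relation).** *A candidate plot is a uniform limit of Bode plots of systems in $\mathfrak S_2$ if and only if, almost everywhere,*
$$\mathcal B[\sigma_1\sigma_2]=\phi_1+\phi_2,\qquad
\left|\mathcal B[\rho]-\frac{\phi_1+\phi_2}{2}\right|\le\arctan\left(\frac{\sigma_1-\sigma_2}{\sigma_1+\sigma_2}\tan\frac{\phi_1-\phi_2}{2}\right).\tag{9}$$

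*Proof.* Every Bode plot satisfies (9) by Lemmas 1 and 3. The conditions pass to uniform limits by the $\mathcal L_2$ continuity of $\mathcal B$.

Conversely, assume (9). Extend $\psi$ oddly, and $\sigma_i,\rho,\kappa,E$ evenly, to continuous functions on the extended imaginary axis. Let $t$ and $\delta$ be the outer functions with moduli $\rho$ and $\sigma_1\sigma_2$, positive on the positive real axis.

In the variable $(s-1)/(s+1)$, take the Fejér means of $\ln t$ and $\ln\delta$. Exponentiate them and approximate the results uniformly by elements of $\mathcal{RH}_\infty$. Fejér means preserve inequalities and converge uniformly for continuous functions. We thus obtain $t_k,\delta_k\in\mathcal{RH}_\infty$ such that, uniformly on the axis,
$$\delta_k=\sigma_1\sigma_2e^{2j\psi}+o(1),\qquad t_k=\rho e^{j(\psi+\theta_k)}+o(1),\qquad|\theta_k|\le\kappa .$$

Let $\Delta_k=t_k^2/4-\delta_k$. By (4), there are positive constants $\epsilon_k\to0$ with $E_k=E+\epsilon_k>|\Delta_k|$. The function $a_k=E_k+(E_k^2-|\Delta_k|^2)^{1/2}$ is positive, even, and continuous, and $a_k+|\Delta_k|^2/a_k=2E_k$. By Weierstrass approximation and spectral factorization, there are units $b_k$ with $|b_k|^2/a_k\to1$ uniformly. Put
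$$G_k=\begin{bmatrix}t_k/2&b_k\\ \Delta_k/b_k&t_k/2\end{bmatrix}.$$
Its trace is $t_k$, its determinant is $\delta_k$, and $\operatorname{tr}G_k^*G_k\to\sigma_1^2+\sigma_2^2$ uniformly.

Whenever $\omega_k\to\omega$ in $[0,\infty]$, every limit point of the bounded sequence $G_k(j\omega_k)$ satisfies the conditions of Lemma 1 at $\omega$. The set $\mathcal C_2$ is open, and gains and phases are continuous on it. By compactness, $G_k\in\mathfrak S_2$ for large $k$, and the plots converge uniformly to the candidate. ∎

The equality in (9) is the classical relation for $\det G$. The inequality is the additional MIMO constraint. It becomes an equality wherever the two gains, or the two phases, meet.

We turn to exact realization. Call a candidate plot *rational* if $\sigma_1^2+\sigma_2^2$, $\sigma_1^2\sigma_2^2$, and $\rho^2$ are rational functions of $\omega^2$. The outer functions $t,\delta$ above are then units, and $E$ extends from $s=j\omega$ to an even rational function of $s$. With $\Delta=t^2/4-\delta$, define
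$$M(s)=\begin{bmatrix}\Delta(s)&E(s)\\E(s)&\Delta(-s)\end{bmatrix}.$$

We use two classical results.

- **Witt's theorem** [15, Thm. 3.4.11]. A nondegenerate quadratic form of dimension at least three over $\mathbb R(y)$ has a nontrivial zero if it is indefinite for all but finitely many real $y$.
- **Youla's factorization theorem** [16]. If $S$ is nonsingular and real rational, then $SS^\sim=S_oS_o^\sim$ for a real rational $S_o$ such that $S_o$ and $S_o^{-1}$ are analytic in the open right half plane.

**Theorem 4 (Exact realization).** *A candidate plot is the Bode plot of a system in $\mathfrak S_2$ if and only if it is rational, it satisfies (9), and $M(x)$ is not negative definite at any real $x$ where it is finite.*

*Proof.* The first two conditions are necessary by Lemmas 1 and 3. For real $x$, $M(x)$ is the Gram matrix of $F(x)$ and $F(-x)'$ under $\frac12\operatorname{tr}XY$. On real traceless matrices, this form has two positive squares and one negative square. So $M(x)$ is not negative definite. Continuity extends this conclusion to poles of $F(\pm x)$ at which $M$ is finite.

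For sufficiency, let $V$ be the span over $\mathbb R(s^2)$ of
$$\begin{bmatrix}1&0\\0&-1\end{bmatrix},\qquad\begin{bmatrix}0&1\\1&0\end{bmatrix},\qquad\begin{bmatrix}0&s\\-s&0\end{bmatrix}.$$
Its elements satisfy $X^\sim=X$, and the form $\frac12\operatorname{tr}XY$ on $V$ is $\mathrm{diag}(1,1,-s^2)$. Let
$$\Omega=RMR',\qquad R=\tfrac12\begin{bmatrix}1&1\\1/s&-1/s\end{bmatrix}.$$
The entries of $\Omega$ lie in $\mathbb R(s^2)$. By (4) and (9),
$$\Omega(j\omega)=\frac12\begin{bmatrix}E+\operatorname{Re}\Delta&\operatorname{Im}\Delta/\omega\\ \operatorname{Im}\Delta/\omega&(E-\operatorname{Re}\Delta)/\omega^2\end{bmatrix}\ge0 .$$
Diagonalize $\Omega$ by congruence over $\mathbb R(s^2)$ as $\mathrm{diag}(b_1,b_2)$, with $b_1\ne0$ unless $\Omega=0$. Apart from finitely many points, each nonzero $b_i$ is positive for $s^2<0$, and $b_1,b_2$ are not both negative for $s^2>0$.

Recall that a nondegenerate form represents $b\neq0$ exactly when adjoining the diagonal entry $-b$ gives a form with a nontrivial zero. If $b_1\ne0$, then $\mathrm{diag}(1,1,-s^2,-b_1)$ is indefinite at all but finitely many real values of $s^2$. By Witt's theorem, some vector of $V$ has value $b_1$. Its orthogonal complement is indefinite where $s^2>0$ and $b_1>0$. At the remaining points, again with finitely many exceptions, the complement is positive definite and $b_2\geq0$. If $b_2\neq0$, a second application of Witt's theorem shows that the complement represents $b_2$. Zero entries $b_i$ are represented by the zero vector.

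Consequently, there are $X_1,X_2\in V$ with Gram matrix $\Omega$. For $F=X_1+sX_2$, the Gram matrix of $F,F^\sim$ is $M$. Thus $F$ is traceless and satisfies (6).

It remains to make $F$ stable. If $F=0$, take $U=I$. Otherwise $F$ is nonscalar, so $SFS^{-1}$ is a companion matrix for some real rational $S$. Put $U=S_o^{-1}S$. Then $U^\sim U=I$, and
$$UFU^\sim=S_o^{-1}\begin{bmatrix}0&\Delta\\1&0\end{bmatrix}S_o$$
is analytic in the open right half plane. Its squared Frobenius norm on the imaginary axis is the bounded function $2E$, so it is proper and stable. By Lemma 1, $G=\frac t2I+UFU^\sim$ belongs to $\mathfrak S_2$ and has the required plot. ∎

**Example 1.** The condition on $M$ cannot be dropped. Take
$$t=2,\qquad\delta=1+\frac{\epsilon^2}{(s+1)^2},\qquad E=\epsilon^2\,\frac{2-s^2}{1-s^2}.$$
Then $\Delta=-\epsilon^2/(s+1)^2$, and $E>|\Delta|$ on the extended imaginary axis. Let $b>0$ satisfy $b^2=E+(E^2-|\Delta|^2)^{1/2}$. For small $\epsilon>0$, the gains and phases of $\left[\begin{smallmatrix}1&b\\ \Delta/b&1\end{smallmatrix}\right]$ form a rational candidate plot, which satisfies (9) by Lemma 1. However, $M(\sqrt2)$ is negative definite. This plot can be approximated arbitrarily well but cannot be realized in $\mathfrak S_2$.

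## VI. Systems of Arbitrary Size

### A. Coordinates for a Bode plot

Let $m\ge2$ and $l=\lfloor m/2\rfloor$. Consider any $n$-state realization $(A,B,C,D)$ of $G$, and let $d(s)=\det(sI-A)$. Write
$$p_G=\sum_{k=0}^m p_k(s)\lambda^{m-k},\qquad q_G=\sum_{k=0}^m q_k(s)\mu^k .$$
Then $p_0=1$, $p_k^\sim=p_k$, $q_k^\sim=q_{m-k}$, and $p_m=q_0q_0^\sim$.

Every minor of $G$, multiplied by $d$, is a polynomial of degree at most $n$ whose coefficients are polynomial in the realization. By the Cauchy–Binet and Laplace expansions, $dd^\sim p_k$ and $dd^\sim q_k$ are polynomials of degree at most $2n$. Hence $p_G$ and $q_G$ are encoded by
$$d,\qquad dq_0,\qquad dd^\sim p_k\ \ (1\le k<m),\qquad dd^\sim q_k\ \ (1\le k\le l).\tag{10}$$

The polynomial $d$ is monic. For the others, the coefficients of top degree ($n$ or $2n$) depend only on $D$. Collect them in $\beta_\infty(D)\in\mathbb R^{m+l}$. Since the $p_k$ are even, and so is $q_l$ when $m$ is even, the remaining coefficients in (10) number
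$$n+n+(m-1)n+(m-1)n=2mn .$$
Collect these in $\beta_0\in\mathbb R^{2mn}$. Systems of order $n$ with a fixed $D$ also have $2mn$ parameters. The next lemma shows that this count has no hidden dependence.

**Lemma 5.** *There is a realization at which the polynomial maps $(\beta_0,D)$, $(\beta_0,\beta_\infty)$, and, if $m\ge3$, $(\beta_0,\beta_\infty,\operatorname{tr}D)$ all have surjective differentials.*

*Proof. Choice of $D$.* Let $D_0$ be block diagonal, with plane rotations through distinct angles $\theta_1,\dots,\theta_l\in(0,\pi/2)$ and an additional entry $1$ if $m$ is odd. The matrix $Q_0=D_0^{-2}$ has simple eigenvalues, and so has a real cyclic vector $u$. Choose a real symmetric $S$ with simple eigenvalues that has $u$ as an eigenvector. For small $\eta\ne0$, put
$$D=D_0(I+\eta S),\qquad P=D'D=(I+\eta S)^2,\qquad Q=D^{-1}D'.$$
Then $P$ has simple eigenvalues, and the algebras $\mathbb R[P]$ and $\mathbb R[S]$ coincide. The vector $u$ is an eigenvector of $P$ and is cyclic for $Q$. Let $v$ be cyclic for $P$.

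*The coordinates at infinity.* By the definitions of $p_G$ and $q_G$, the functions $\operatorname{tr}P^k$ and $\operatorname{tr}Q^k$ of a nonsingular $D$ are smooth functions of $\beta_\infty$. In the direction $DX$, the derivatives of $\operatorname{tr}P^k$, $\operatorname{tr}Q^k$, and $\operatorname{tr}D$ are
$$2k\operatorname{tr}(P^kX),\qquad k\operatorname{tr}\big((Q^{-k}-Q^k)X\big),\qquad\operatorname{tr}(DX).$$
The matrices $P,\dots,P^m$ span $\mathbb R[S]$. We claim that
$$S^k\ \ (0\le k<m),\qquad Q^{-k}-Q^k\ \ (1\le k\le l),$$
together with $D$ when $m\ge3$, are linearly independent for small $\eta$. It suffices to check $\eta=0$.

The first family is symmetric and independent. The second is skew-symmetric. It is independent because $[\sin2k\theta_i]$ is nonsingular: $\sin kx/\sin x$ is a polynomial of degree $k-1$ in $\cos x$. If $D_0$ were in the span of the two families, then $D_0+D_0^{-1}\in\mathbb R[S]$ would have $u$ as an eigenvector. The space $\operatorname{span}\{u,D_0u\}$ would then be invariant under $D_0$, contradicting cyclicity when $m\ge3$.

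Thus $\beta_\infty$, and for $m\ge3$ also $(\beta_\infty,\operatorname{tr}D)$, has surjective differential at $D$.

*The remaining coordinates.* Fix distinct $a_1,\dots,a_n>0$ and consider
$$G_\epsilon(s)=D\Big(I+\epsilon\sum_{i=1}^n\frac{u_iv_i'}{s+a_i}\Big).$$
Since $G_\epsilon^\sim$ is analytic at $-a_i$, the residues of $p_{G_\epsilon}$ and $q_{G_\epsilon}$ there are
$$\epsilon\,v_i'\operatorname{adj}(\lambda I+P)Pu_i+O(\epsilon^2),\qquad
\epsilon\,(\det D)\,v_i'\operatorname{adj}(I+\mu Q)u_i+O(\epsilon^2).$$
The remainders are polynomial in $\epsilon$ and the vectors. The coefficients of $\operatorname{adj}(\lambda I+P)P$ span $\mathbb R[P]$, and those of $\operatorname{adj}(I+\mu Q)$ span $\mathbb R[Q]$. Linear combinations of the first-order terms therefore give the $2m-1$ functions
$$v_i'P^ku_i\ \ (0\le k<m),\qquad v_i'Q^ku_i\ \ (1\le k<m).$$

Their differentials are independent at $(u_i,v_i)=(u,v)$. Indeed, a dependence gives $Y=f(P)-g(Q)$, with $\deg f,\deg g<m$ and $g(0)=0$, such that $Yu=0$ and $v'Y=0$. Since $u$ is an eigenvector of $P$ and cyclic for $Q$, the first equation forces $g$ to be constant, hence zero. The second then forces $f=0$.

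The first-order terms at different poles involve disjoint variables. So, for small $\epsilon\ne0$, the map from the vectors $u_i,v_i$ to the residues has rank at least $(2m-1)n$. With $d$ and $D$ fixed, it factors smoothly through the $(2m-1)n$ coordinates of $\beta_0$ other than the coefficients of $d$. These coordinates therefore have full rank.

Finally, $d$ and $D$ do not depend on the vectors, and they can be varied freely through the $a_i$ and $D$. Hence $(\beta_0,D)$ has surjective differential. Composing with the maps at infinity proves the remaining assertions. ∎

### B. What the plot leaves undetermined

The real proper $m\times m$ systems of order $n$ form a smooth manifold $\Sigma$ of dimension $2mn+m^2$, and the map from minimal realizations onto $\Sigma$ is a submersion [17]. For $G\in\mathfrak S_m$ of order $n$, let $\mathcal M(G)$ be the set of systems in $\mathfrak S_m\cap\Sigma$ with the Bode plot of $G$.

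**Theorem 5 (Information lost by the Bode plot).** *Let $m\ge2$ and $n\ge0$. For generic $G\in\mathfrak S_m$ of order $n$, the following hold.*

*(a) No system in $\mathfrak S_m$ of lower order has the Bode plot of $G$. The set $\mathcal M(G)$ is a smooth manifold with*
$$\dim\mathcal M(G)=\frac{m(m-1)}2+\left\lfloor\frac{(m-1)^2}{2}\right\rfloor,$$
*and every orthogonal similarity class in it has dimension $m(m-1)/2$.*

*(b) Only finitely many $H\in\mathcal M(G)$ satisfy $H(\infty)=G(\infty)$. Near $G$, the map $H\mapsto H(\infty)$ is a diffeomorphism from $\mathcal M(G)$ onto a neighborhood of $G(\infty)$ among the real matrices with the same singular values and phases.*

*(c) If $m\ge3$, every neighborhood of $G$ in $\mathcal M(G)$ contains a system $H$ such that, for some scalar $h\in\mathcal{RH}_\infty$, $G\#hI$ is stable and $H\#hI$ is unstable.*

*Proof.* By the semialgebraic Sard theorem [18], the critical values of a polynomial map lie in the zero set of a nonzero polynomial. Each map in Lemma 5 has an image with nonempty interior, so this polynomial remains nonzero after composition with the map. A generic $G$ therefore gives a regular value of each of these maps. The same holds when they are regarded as maps on $\Sigma$. We also impose the generic conditions that $d$ and $dq_0$ be coprime, and that $D$ and $D'D$ have simple eigenvalues.

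(a) Any $H$ with the same plot has $\det H=q_0$, whose reduced denominator is $d$. Thus its order is at least $n$, and if the order is $n$, its pole polynomial is $d$. By Lemma 2, $\mathcal M(G)$ is a regular level set of $(\beta_0,\beta_\infty)$ in the open subset $\mathfrak S_m\cap\Sigma$ of $\Sigma$. Its dimension is $m^2-m-l$, which equals the stated number.

An orthogonal similarity fixing $H$ commutes with $H(\infty)'H(\infty)$. This matrix has simple eigenvalues, so the stabilizer of $H$ is finite. Hence each class has the dimension of the orthogonal group.

(b) The regular level set of $(\beta_0,D)$ through $G$ is discrete in $\Sigma$. Its preimage among minimal realizations is semialgebraic, and so has finitely many connected components [18]. Hence the level set is finite.

Moreover, $(\beta_0,D)$ is a chart of $\Sigma$ near $G$. In this chart, $\mathcal M(G)$ is obtained by fixing $\beta_0$ and $\beta_\infty(D)$. By Lemma 2 for constant systems, fixing $\beta_\infty(D)$ means fixing the singular values and phases of $D$.

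(c) Since $(\beta_0,\beta_\infty,\operatorname{tr}D)$ is a submersion at $G$, there are $H\in\mathcal M(G)$ arbitrarily close to $G$ with $\operatorname{tr}H(\infty)\ne\operatorname{tr}G(\infty)$. For $H$ close enough, both matrices have $m$ simple nonzero eigenvalues. So some eigenvalue of $H(\infty)$ is not an eigenvalue of $G(\infty)$. This persists at a large finite frequency, and Lemma 4 applies. ∎

For $m=2,3,4,5$, the plot thus loses $0,2,4,8$ parameters besides orthogonal similarity. Locally, this is exactly what the gains and phases lose for the single constant matrix $G(\infty)$.

**Example 2.** Let $c_\pm=(\sqrt3\pm1)/\sqrt2$ and consider the static systems
$$G=\begin{bmatrix}1&\sqrt2&0\\0&1&0\\0&0&c_-\end{bmatrix},\qquad
H=\begin{bmatrix}c_-/\sqrt2&c_-/\sqrt2&0\\-c_-/\sqrt2&c_-/\sqrt2&0\\0&0&c_+\end{bmatrix}.$$
Both have singular values $(c_+,c_-,c_-)$ and phases $(\pi/4,0,-\pi/4)$. With $h=k/(s+1)^2$, each eigenvalue $\lambda$ gives closed-loop poles $-1\pm j\sqrt{k\lambda}$. The eigenvalues of $G$ are positive, so $G\#hI$ is stable for every $k>0$. The matrix $H$ has eigenvalues $c_-e^{\pm j\pi/4}$, so $H\#hI$ is unstable for $k>1/(c_-\sin^2\frac\pi8)\approx13.2$.

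## VII. Conclusion

In this paper, we solved the inverse problem for Bode plots in $\mathfrak S_2$. The plot determines the characteristic loci, the realizable plots have an explicit characterization, and the least-order systems behind a generic plot can be counted. For every $m\geq2$, the plot and feedthrough matrix determine a generic system in $\mathfrak S_m$ up to finitely many alternatives of the same order.

For $m\ge3$, our results are generic and concern systems of least order. We have not found an analogue of (9) that characterizes all plots, nor the exact number of alternatives in Theorem 5(b).
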